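# On what PatchMatch recovers before it converges: a sharp threshold for random-dot images

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchMatch is analyzed as an approximation of the exact nearest neighbor field, but in stereo and optical flow it is run for a few iterations to find a physical correspondence. We prove that it can find this correspondence when the exact field does not. We consider two $n\times n$ random-dot images, with independent pixel values of equal norm. A fixed fraction of one is a noisy copy of the other, under a deformation that distorts each patch by a bounded number of pixels. Exhaustive search needs patches of area of order $\log n$. We show that the original PatchMatch needs only an area of order $\log\log n$, and that it reaches any fixed accuracy in a number of iterations independent of $n$.

For translations the threshold is sharp. With patches of area $\kappa\log\log n$ and $(\log n)^a$ iterations, the proportion of correct matches tends to 1 if $\kappa J>1+a$ and to 0 if $\kappa J<1+a$, where $J$ is an explicit function of the noise. When $\kappa J>1$, the algorithm thus finds the correspondence and then loses it as it converges.

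## 1. Introduction

Dense correspondence methods often begin by assigning to each patch of a query image a similar patch of a database image. The best such assignment is the nearest neighbor field (NNF). *PatchMatch* [3] approximates it by passing matches between adjacent pixels and by testing random candidates in boxes of geometrically decreasing size. A handful of iterations is normally used, whatever the resolution.

Barnes et al. [3] explained this speed on a synthetic example with a translated region: some pixel soon guesses the offset, and propagation does the rest. Arias, Caselles and Facciolo [1] proved geometric convergence to the NNF for arbitrary images. Ehret and Arias [6] tightened that bound, extended it to many variants, and asked how the rate is related to the regularity of the images, at least in simple models. Their bound accounts for translated regions. Under a slight zoom, however, it can require of order $n^2/\log n$ iterations on an $n\times n$ image (§5.1).

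There is also evidence that the NNF is the wrong target. Bailer, Taetz and Stricker [2] computed it exactly on an optical flow benchmark. It was within three pixels of the true flow at 60% of the pixels, against 68% for an approximate field and 79% for their own single-scale propagation scheme. They attribute the difference to *resistant outliers*, wrong matches with lower energy than the true one, which a good search should fail to find. A theorem on convergence to the NNF cannot describe this effect.

In this work we analyze both phenomena for the original algorithm, on random-dot images. These are the classical test for cooperative stereo algorithms [8, 9], and noise images are also used in the experiments of [6]. Our results say that, as far as outliers are concerned, *$t$ iterations of PatchMatch behave like a search among $t\log n$ patches instead of $n^2$*, although the true match is found wherever it lies.

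More precisely, the patch area has to exceed a constant times $\log\min(t\log n,n^2)$. We prove that this is also sufficient, for regular deformations, in two ranges:

- areas $(\log n)^{o(1)}$, with polylogarithmic $t$;
- areas above a constant times $\log n$, with unrestricted $t$.

In both ranges a bounded number of iterations gives any fixed accuracy, and for translations the necessary and sufficient constants agree. The threshold for exhaustive search is of a known type; see [12, Theorem 4.5] for Gaussian template matching. To our knowledge, neither the recovery of a non-rigid deformation in boundedly many iterations nor recovery below that threshold had been proved for PatchMatch.

The model and the algorithm are defined in §2. The main theorems are stated in §3 and specialized to translations and smooth deformations in §4. In §5 we compare them with the bound of [6] and discuss their limits. Complete proofs are in the supplementary material, §§A–D.

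## 2. Image model and algorithm

### 2.1. Notations

Let $n=2^K$, $\Lambda=\{1,\dots,n\}^2$ and $\mathbb T=(\mathbb Z/n\mathbb Z)^2$. Distances are in the sup norm, and a *box* of radius $r$ is a ball of $\mathbb T$. Patches are translates of $P=\{0,\dots,s-1\}^2$ and have area $D=s^2$. The query image $\mathbf A$ is defined on $\Lambda+P$ and the database image $\mathbf B$ on $\mathbb T$.

Pixel values lie in a finite set $\Sigma$ of unit vectors with sum zero. We assume that, for $\xi$ uniform on $\Sigma$, the law $\nu$ of $\langle\sigma,\xi\rangle$ is the same for all $\sigma\in\Sigma$. Examples are $\{-1,1\}$, normalized binary vectors and the vertices of a regular simplex.

**Definition 2.1 (Score).** *For $x\in\Lambda$ and $y\in\mathbb T$,*
$$S(x,y)=\sum_{p\in P}\langle \mathbf A(x+p),\mathbf B(y+p)\rangle .$$

The squared $L_2$ distance between the two patches is $2D-2S(x,y)$, so the NNF maximizes the score. We write
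$$J(u)=\sup_{\lambda}\Big(\lambda u-\log\int e^{\lambda v}\,\nu(dv)\Big).$$
This function is continuous and increasing on $[0,1]$, with $J(0)=0$ and $J(1)=\log|\Sigma|$. For black and white dots, $J(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$.

### 2.2. Random-dot pairs

The true correspondence is a deterministic injection $\psi$ from a subset $\Omega$ of $\Lambda+P$ into $\mathbb T$. Pixels outside $\Omega$ are occluded, and $\psi(W)$ stands for $\psi(W\cap\Omega)$.

**Definition 2.2 (Random-dot pair).** *Every pixel of $\mathbf A$ and $\mathbf B$ is uniform on $\Sigma$. The pairs $(\mathbf A(z),\mathbf B(\psi(z)))$, $z\in\Omega$, and the remaining pixels are mutually independent. Each pair has correlation $\mathbb E\langle\mathbf A(z),\mathbf B(\psi(z))\rangle=\rho\in(0,1)$.*

**Definition 2.3 (Correct match).** *The overlap $\omega(x,y)$ is the proportion of $p\in P$ such that $x+p\in\Omega$ and $\psi(x+p)=y+p$. The position $y$ is correct for $x$ if $\omega(x,y)>0$.*

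### 2.3. Regularity

**Definition 2.4 (Regular correspondence).** *Let $R\subset\Lambda$ be a rectangle with sides at least $n/M$, and let $0<\alpha\le1$. We say that $\psi$ is $(\alpha,M)$-regular on $R$ if:*

1. *the image and the preimage under $\psi$ of any square can each be covered by $M$ squares of the same size;*
2. *every $x\in R$ has a position $y^*(x)$ with $\omega(x,y^*(x))\ge\alpha$, and all positions correct for $x$ are within distance $M$ of $y^*(x)$.*

Outside $R$ only the first condition is imposed, so the scene may contain other moving objects and occlusions.

### 2.4. Algorithm

We study the algorithm of [3], with one nearest neighbor and the usual ratio $1/2$ between search radii.

> **Algorithm 1: PatchMatch**
>
> Draw the matches $\varphi_x$, $x\in\Lambda$, independently and uniformly in $\mathbb T$. In iteration $t=1,2,\dots$, visit $\Lambda$ in raster order if $t$ is odd and in reverse order if $t$ is even. Update each $x$ as follows.
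>
> 1. *Propagation.* Let the *center* $v$ be the best of $\varphi_x$ and the positions $\varphi_{x'}+x-x'$, where $x'$ ranges over the (at most two) horizontal and vertical neighbors already visited.
> 2. *Random search.* Draw $K$ independent samples: a *global* one, uniform in $\mathbb T$, and one uniform in the box of center $v$ and radius $r$ for each $r=1,2,4,\dots,n/4$.
> 3. Replace $\varphi_x$ by the best of $v$ and the samples if this strictly increases the score.

Remaining ties are broken by any fixed rule. We write $\varphi^t$ for the field after $t$ iterations. One iteration costs $O(n^2\log n)$ patch comparisons, against $n^4$ for exhaustive search.

## 3. Recovery and loss of the correspondence

Limits are taken as $n\to\infty$, with $\Sigma,\rho,\alpha,M$ and $\varepsilon\in(0,1)$ fixed. The patch size, $\psi$ and $R$ may depend on $n$.

### 3.1. Recovery in a bounded number of iterations

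**Theorem 3.1 (Recovery).** *Consider a random-dot pair with $\psi$ $(\alpha,M)$-regular on $R$. Assume one of the following.*

*(i) Small patches: $T=\lfloor(\log n)^a\rfloor$ for a fixed $a>0$, $D\le(\log n)^{o(1)}$, and*
$$D\,J(\alpha\rho)\ge(1+\varepsilon)\log(T\log n).$$

*(ii) Large patches: $T=\infty$, $D\le n$, and*
$$D\,J(\alpha\rho)\ge(1+\varepsilon)\log (n^2).$$

*Then for every fixed $t\ge2$,*
$$\frac1{|R|}\sum_{x\in R}\mathbb P\big(\varphi^\tau_x\text{ is incorrect for some }\tau\in[t,T]\big)\le e^{-(t-1)|R|/n^2}+o(1).\tag{1}$$

The exponential in (1) bounds the probability that no global sample has guessed its match in $t-1$ iterations, as in [3]. We show that one such guess is typically enough. Propagation carries the match, the small search boxes adjust it to the deformation, and by the end of the next iteration it has reached almost all of $R$.

The obstacles are the pixels that already hold an outlier, since they may reject the true match forever. It is not enough to show that they are few, because a thin wall of them would stop the propagation. Nor can the tested candidates be treated as independent. They have been selected along long chains of updates, and every database pixel is read many times in each iteration. Moreover, in case (i) outliers exist for almost every query.

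We therefore trace each match back to the last large random jump in its history. Such a jump lands at a typical place of the database, wherever it starts. The main step (Lemma D.4) shows that a match cannot survive for long by propagation and small jumps alone unless it follows the true correspondence, because at every pixel it must beat about $\log n$ new samples. So the large search boxes, which almost never find the true match, serve to erase the history of the wrong ones.

### 3.2. Loss of the correspondence

The same samples eventually find the outliers. This needs no regularity.

**Theorem 3.2 (Failure).** *Consider a random-dot pair with $s\to\infty$, and let $t=t(n)\ge1$. Let $x$ be a pixel with $\omega(x,y)\le\alpha$ for all $y$, which is no restriction if $\alpha=1$. If*
$$D\,J(\alpha\rho)\le(1-\varepsilon)\log\min(t\log n,\;n^2),$$
*then with probability $1-o(1)$, uniformly in $x$, the match $\varphi^\tau_x$ is incorrect for all $\tau\ge t$, and so is every exact nearest neighbor of $x$.*

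Taking $t=n^2$ and $\alpha=1$, the NNF is wrong at almost every pixel as soon as $DJ(\rho)\le(1-\varepsilon)\log(n^2)$.

## 4. Specific correspondences

### 4.1. Translations

Let $\Omega=\Lambda$ and $\psi(z)=z+v_0 \bmod n$. This map is $(1,4)$-regular on $\{1,\dots,n-s+1\}^2$, and the only correct position for $x$ is $x+v_0$. Theorems 3.1 and 3.2 give the following.

**Corollary 4.1 (Sharp threshold).** *Consider a translated random-dot pair, with $D\sim\kappa\log\log n$ for a fixed $\kappa>0$.*

1. *The proportion of correct matches in the exact NNF tends to 0 in probability.*
2. *For fixed $t\ge2$, the expected proportion of correct matches in $\varphi^t$ is at least $1-e^{1-t}-o(1)$ if $\kappa J(\rho)>1$, and tends to 0 if $\kappa J(\rho)<1$.*
3. *For $t=\lfloor(\log n)^a\rfloor$ with $a>0$, the proportion of correct matches in $\varphi^t$ tends in probability to 1 if $\kappa J(\rho)>1+a$, and to 0 if $\kappa J(\rho)<1+a$.*

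For the positive part of item 2, take $a$ and $\varepsilon$ small in Theorem 3.1. For that of item 3, let $t\to\infty$ in (1) after $n\to\infty$. Above the threshold, the correspondence is thus found in a bounded number of iterations and kept for $(\log n)^{\kappa J(\rho)-1+o(1)}$ iterations.

### 4.2. Smooth deformations

Let $g$ be an $\mathbb R^2$-valued displacement field on a square of side $n/2$ in $\Lambda$, with Lipschitz constant at most $1/s$. Put $\psi(z)=z+\lfloor g(z)\rfloor$, and make $\psi$ injective by keeping one point of each fiber. Let $R$ be the set of positions whose patch lies in the square.

Fibers have diameter at most 1, so each patch in the square contains at least $(s-2)^2/4$ points of $\Omega$. On a patch, $\lfloor g\rfloor$ takes at most four values, within distance 1 of each other. Also, $\psi$ changes distances by at most a bounded factor. Hence for large $s$ it is $(1/20,M)$-regular on $R$, with $M$ an absolute constant.

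**Corollary 4.2 (Non-rigid recovery).** *For such a pair, let $D\sim\kappa\log\log n$ with $\kappa J(\rho/20)>1$. For fixed $t\ge2$, the expected proportion of $x\in R$ such that $\varphi^t_x$ is within one pixel of $x+\lfloor g(x)\rfloor$ is at least $1-e^{-(t-1)/4}-o(1)$. The exact NNF is correct on a vanishing proportion of the pixels.*

Here the offset may change every $s$ pixels. A region of constant offset then has area $O(\log\log n)$, and almost none of these regions ever guesses its own offset by a global sample during the $t$ iterations.

## 5. Comparison and discussion

### 5.1. Comparison with the general bound

Take the zoom $g(z)=z/s$, and $D\sim C\log n$ with $C$ large. Fix $\gamma$ slightly below $\rho/4$. By (2) and (3) below, with high probability every pixel of $R$ has between one and four positions of score above $\gamma D$, all of them correct.

Apply [6, Theorem 3.2] at the corresponding energy level, at a pixel $x$ in the middle of $R$. By the recursion (10) of [6], an ancestor $z$ contributes a factor smaller than 1 only if its optimal offset is one of the four offsets of $x$, and the contributing ancestors form a connected set. There are therefore $O(D)$ of them. Each factor is at least $1-4/n^2$, since from the opposite side of the torus only the global sample can reach these offsets.

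That bound thus contracts by $1-O(D/n^2)$ per iteration, and needs of order $n^2/\log n$ iterations to certify a constant gain. The proof of Theorem 3.1 reaches the same level, with any fixed probability below 1, in a bounded number of iterations. The bound of [6] holds for arbitrary images, whereas ours relies on the model.

### 5.2. Limits of the results

We do not prove recovery for areas between $(\log n)^{o(1)}$ and the threshold in (ii), nor for superpolylogarithmic times in (i). For deformations, the necessary and sufficient areas may differ by the factor $J(\rho)/J(\alpha\rho)$. The results are asymptotic and give no numerical guarantee at practical sizes.

The proofs use both the independence of the pixels and their equal norm. Without normalization, the $L_2$ distance favors flat patches over textured ones [11]. A flat region could then be a good match for every query, and Lemma D.4 would have no reason to hold.

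## 6. Conclusions

On random-dot images, and in the two ranges of patch sizes considered, PatchMatch recovers regular deformations in a number of iterations independent of the resolution. It does so with patch areas exponentially smaller than those needed by the exact NNF. With such patches the number of iterations acts as a regularization parameter, and for translations we have located the point at which further iterations destroy the answer. Spatially correlated textures are the natural next case.

---

# Supplementary material

Throughout, $n$ is large and $s\to\infty$. The positive constants $c,C$ depend only on fixed parameters, and "w.h.p." means with probability $1-o(1)$.

## A. Preliminaries

Let $S_D$ be a sum of $D$ independent variables of law $\nu$. For fixed $0<\gamma<1$, the Chernoff bound and Cramér's theorem [4] give
$$e^{-D(J(\gamma)+o(1))}\le\mathbb P(S_D\ge\gamma D)\le e^{-DJ(\gamma)}.\tag{2}$$

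Call $y$ *related* to $x$ if $y+P$ meets $\psi(x+P)$. At most $D^2$ positions are related to $x$, and they include the correct ones. We often use the following consequence of Definition 2.2.

**(I)** For any set $W$ of query pixels, $\mathbf A|_W$ and $\mathbf B|_{\mathbb T\setminus\psi(W)}$ are independent, with independent uniform pixels. If $x+P\subset W$ and $y+P$ avoids $\psi(W)$, then $S(x,y)$ has the law of $S_D$ conditionally on either of these two restrictions.

For any pair $(x,y)$, the score has mean $\rho\,\omega(x,y)D$. It depends on at most $2D$ of the independent variables of Definition 2.2, and each can change it by at most 4. The bounded differences inequality [10] gives
$$\mathbb P\big(|S(x,y)-\rho\,\omega(x,y)D|>\delta D\big)\le2e^{-\delta^2D/16}.\tag{3}$$

**Definition A.1 (Sparse set).** *Let $s\le\ell=o(n)$, rounded up to a power of two. Partition $\mathbb Z^2$ into the cells of side $\ell$ of the standard grid. A random set $Z$ is sparse at scale $\ell$ if there is $\eta_n\to0$ such that, for every $k$, any $k$ given cells all meet $Z$ with probability at most $\eta_n^k$.*

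It suffices to check this for cells that form an independent set in some graph of bounded degree, since any $k$ cells contain $ck$ such cells. It follows by a union bound that the $O(\ell)$-neighborhood of a sparse set is sparse at the same scale.

**Lemma A.2 (Local events).** *Assume condition 1 of Definition 2.4. Suppose that the event $\{x\in Z\}$ has probability $o(\ell^{-2})$, uniformly in $x$. Suppose also that it depends only on the pixels of $\mathbf A$ within $O(\ell)$ of $x$, and on those of $\mathbf B$ within $O(\ell)$ of their image under $\psi$. Then $Z$ is sparse at scale $\ell$.*

*Proof.* A cell meets $Z$ with probability $o(1)$. This event depends on a window of $\mathbf A$ and on a window of $\mathbf B$ containing its image. Cells with pairwise disjoint windows give independent events. By condition 1, the windows of one cell meet those of boundedly many others. ∎

The next lemma is the contour argument for oriented percolation (see [5]), adapted to obstacles of several sizes. Call a lattice path *admissible* if all its straight pieces, except possibly the last two, have length at least $s$.

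**Lemma A.3 (Paths).** *Fix $\beta>0$. Let $Z$ be a union of boundedly many sparse sets $Z_i$, with scales $\ell_i$. Let $z,z'$ be given pixels with $z'-z\in[\beta n,n]^2$. Then w.h.p. an admissible path with nondecreasing coordinates joins $z$ to $z'$ and avoids $Z$.*

*Proof.* Let $\ell=\min\ell_i$. Let $Z_i^+$ be the union of the $\ell_i$-cells that meet $Z_i$ or touch such a cell; it is sparse. Call a site of $z+\ell\mathbb Z^2$ *open* if it lies in no $Z_i^+$. All pixels within $\ell$ of an open site avoid $Z$. It therefore suffices to join $z$, by an open path going north and east, to the site $z''$ with $z'-z''\in[0,\ell)^2$. The site $z$ is open w.h.p.

Suppose $z$ is open and there is no such path. Work in the grid rectangle with corners $z,z''$. Let $W$ be the set of sites reachable from $z$, and $W'$ the component of its complement that contains $z''$. The edges between $W$ and $W'$ form a minimal cut. By planar duality they are crossed by a simple dual path, which runs from the left or top side to the bottom or right side and has $W$ on its right. Each of its east or south steps crosses an edge directed from $W$ to a closed site.

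Let the dual path have $m$ steps, of which $f$ go east or south.

- If it runs from left to bottom or from top to right, then $f\ge m/2$, and it stays within $O(m)$ grid steps of $z$ or $z''$.
- Otherwise it joins opposite sides. Then $f$ is at least one side length of the rectangle, and $m-f$ exceeds $f$ by at most the other side length.

The aspect ratio is bounded. So in all cases $f\ge cm$, and the path stays within $Cm$ grid steps of $z$ or $z''$.

For some $i$, therefore, at least $cm$ of the crossed edges enter $Z_i^+$. An $\ell_i$-cell is entered by at most $2\ell_i/\ell$ edges. Put $j=\lceil m\ell/\ell_i\rceil$. We obtain at least $cj$ cells of $Z_i^+$ inside a connected set of at most $Cj$ cells, lying within $Cj$ cells of $z$ or $z''$. There are at most $C^j$ such configurations, so their total probability is at most $\sum_i\sum_{j\ge1}C^j\eta_n^{cj}=o(1)$. ∎

## B. Proof of Theorem 3.2

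Put $N=\min(t\log n,n^2)$, and note that $D=O(\log n)$. Choose $\gamma'\in(\alpha\rho,1)$ with $J(\gamma')\le(1+\varepsilon/2)J(\alpha\rho)$. By (3), w.h.p. all positions correct for $x$ have score below $\gamma'D$. By (2),
$$q':=\mathbb P(S_D\ge\gamma'D)\ge N^{-1+\varepsilon/3}.$$

Let $Q$ be a box of radius between $n^{1-\varepsilon/6}$ and $n/4$, so that $|Q|q'\ge n^{\varepsilon/3}$. Split its unrelated points into $D$ classes according to their coordinates in $Q$ modulo $s$. Given the query patch, the scores within a class are independent by (I). By the Chernoff bound and a union bound, w.h.p. every such box has a proportion at least $q'/3$ of points with score at least $\gamma'D$.

In each iteration, $x$ samples from at least $\varepsilon K/7$ such boxes. It misses these points during $t$ iterations with probability at most $\exp(-\varepsilon tKq'/21)$, which is $o(1)$ because $tK\ge N$. Once such a point is found, the score of $\varphi_x$ stays above that of every correct position. The maximal score is at least as large. ∎

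## C. Proof of Theorem 3.1

Choose $\gamma\in(\alpha\rho/2,\alpha\rho)$ so that the assumed inequality still holds with $J(\gamma)$ and $\varepsilon/2$ in place of $J(\alpha\rho)$ and $\varepsilon$. Put
$$\delta=(\alpha\rho-\gamma)/2<\gamma/2,\qquad q=e^{-DJ(\gamma)}.$$
An *outlier* for $x$ is an unrelated position of score at least $\gamma D$.

An update of $x\in R$ is a *seed* if its global sample equals $y^*(x)$. Seeds occur independently, with probability $n^{-2}$, and independently of the images. **From now on we condition on the set of seeds.** All estimates are uniform in this set. The conditioning affects only the global samples. Given the images and the past, a global sample still falls in any set of unrelated positions with probability at most twice the density of that set.

**Lemma C.1 (Prescribed candidates).** *Let $Y_x\subset\mathbb T$ be deterministic sets with $Dq\max_x|Y_x|\to0$. The set of pixels $x$ that have an outlier in $Y_x$ is sparse at scale $s$.*

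*Proof.* Suppose that $k$ pairwise non-touching cells contain such pixels $x_i$, with outliers $y_i$. The patches $x_i+P$ are disjoint. Draw an arrow $i\to j$ if $y_i+P$ meets $\psi(x_j+P)$. There are no loops, and out-degrees are at most $4M$ by regularity. So some $h=\lceil k/(8M+1)\rceil$ indices span no arrow.

For a fixed list of $h$ pairs without arrows, (I) and (2) show that all are outliers with probability at most $q^h$. The total probability is at most $2^k(4Dq\max|Y_x|)^h$. ∎

**Proposition C.2 (Outliers found by the algorithm).** *W.h.p., the pixels that hold an outlier at some time $\tau\le T$ are contained in a union of at most six sparse sets.*

In case (ii) this is Lemma C.1 with $Y_x=\mathbb T$, since $Dn^2q\le Dq^{c}\to0$. Case (i) is proved in §D. We now deduce the theorem.

**Two more kinds of obstacles.** Call $x$ *noisy* if $|S(x,y)-\rho\,\omega(x,y)D|>\delta D$ for some related $y$. By (3) and Lemma A.2, the noisy pixels are sparse at scale $s$. If $x$ is not noisy and $y$ is not an outlier for $x$, then
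$$S(x,y)\ge\gamma D\quad\Longrightarrow\quad\omega(x,y)\ge\gamma-\delta>0.\tag{4}$$

Let $r$ be the least power of two with $r\ge M$. Call an update of $x\in R$ a *hit* if its sample of radius $r$ equals $y^*(x)$ when the center is correct, and equals the center otherwise. Given the past, a hit always has probability $(2r+1)^{-2}$. Hits are therefore independent.

Call $x$ *stale* if it lies in a horizontal or vertical segment of $\lfloor\delta s/30\rfloor$ pixels of $R$ that has no hit in one of the first $t$ iterations. A cell of scale $s$ contains a stale pixel with probability at most $Cs^3e^{-cs}$, independently for distant cells. So the stale pixels are sparse.

Let $Z$ be the 1-neighborhood of the union of the noisy pixels, the stale pixels and the sets of Proposition C.2. We work on the event of that proposition.

**Transport along a path.** Let $x_0,\dots,x_m$, with $m\ge s$, be an admissible path in $R\setminus Z$ that follows the direction of iteration $\tau\le t$. Write $\sigma_i=S(x_i,\varphi^\tau_{x_i})$. We claim that
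$$\sigma_0\ge(\gamma+3\delta/4)D\quad\Longrightarrow\quad\sigma_m\ge(\gamma+3\delta/4)D.\tag{5}$$

Shifting both patches by one pixel changes the score by at most $2s$ and the overlap by at most $1/s$. In particular $\sigma_i\ge\sigma_{i-1}-2s$.

Suppose that $\sigma_{i-1}\ge(\gamma+\delta/2)D$. The center at $x_i$ has score at least $\sigma_{i-1}-2s$. It comes from a match held by $x_i$ or by a neighbor, whose score is then at least $\sigma_{i-1}-4s\ge\gamma D$. By (4), the center has overlap at least $\gamma-\delta-1/s>0$, so it is correct. If the update is a hit, it follows that
$$\sigma_i\ge S(x_i,y^*(x_i))\ge(\alpha\rho-\delta)D=(\gamma+\delta)D.$$

Any $\lfloor\delta s/8\rfloor$ consecutive pixels of the path lie in at most three straight pieces. None of them is stale, so they contain a hit. Over that many steps the score falls by at most $\delta D/4$. By induction the score never falls below $(\gamma+\delta/2)D$, and every hit restores it to at least $(\gamma+\delta)D$. This proves (5).

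**Conclusion.** Fix a small $\beta>0$, and let $R_\beta$ be the set of pixels of $R$ at distance at least $\beta n$ from its boundary. Except with probability at most $e^{-(t-1)|R_\beta|/n^2}$, there is a seed at some $z\in R_\beta$ in an iteration $\tau\le t-1$. Take the first one, and let $z'$ be the corner of $R$ visited last in that iteration.

Fix $x\in R_\beta$. By Lemma A.3 and its mirror image, w.h.p. there are monotone admissible paths from $z$ to $z'$ and from $z'$ to $x$ that avoid $Z$. Being monotone, they stay in $R$. The seed gives $z$ a score of at least $(\gamma+\delta)D$. Applying (5) in iterations $\tau$ and $\tau+1$ gives $S(x,\varphi_x^{\tau+1})>\gamma D$.

Scores never decrease, and $x$ holds no outlier up to time $T$. By (4), its match is correct at all times in $[t,T]$. The left side of (1) is thus at most $e^{-(t-1)|R|/n^2}+O(\beta)+o(1)$, and $\beta$ is arbitrary. ∎

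## D. Proof of Proposition C.2 for small patches

Here $D=K^{o(1)}$, $T\le K^a$ and $KTq\le K^{-\varepsilon/3}$. We write $\lesssim$ for an inequality up to a uniform factor $K^{o(1)}$. A quantity is *negligible* if it is smaller than every fixed power of $1/K$.

The score takes at most $V=(D+1)^{|\Sigma|}=K^{o(1)}$ values, so each pixel holds at most $V$ matches in its lifetime. Set
$$b=70a+8,\qquad L_0=K^{0.1}\sqrt T,\qquad L_1=K^2L_0,\qquad L_2=K^{b+1}L_1 .$$
A sample is *short* if its box has radius at most $L_2$. All other samples, including the global ones and the initial values, are *long*. Each update has $O(\log K)$ short samples. We consider only times up to $T$, and boxes whose radius is zero or a power of two.

### D.1. Good positions and crowded boxes

For $1\le\tau\le T$, let $\bar\tau$ be the largest power of two not exceeding $\tau$. Put $p_\tau=K^{-0.9}/\bar\tau$, and let $\lambda_\tau$ be the largest number with $\mathbb P(S_D\ge\lambda_\tau)\ge p_\tau$.

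Since $|\Sigma|^{-D}\le q<p_\tau$, we have $\lambda_\tau<D$. So any pattern of score $\lambda_\tau$ can be improved by changing one pixel, and each pattern arises in this way from at most $D|\Sigma|$ others. Hence
$$p_\tau\le\mathbb P(S_D\ge\lambda_\tau)\le(1+D|\Sigma|)\,p_\tau\lesssim p_\tau.\tag{6}$$

A position $y$ is *$\tau$-good* for $x$ if it is unrelated to $x$ and $S(x,y)\ge\lambda_\tau$. A box is *$\tau$-crowded* for $x$ if a proportion at least $K^{-0.1}/\bar\tau$ of its points is $\tau$-good. It is *crowded* if this holds for some $\tau$. These notions depend on $\tau$ only through $\bar\tau$, which takes $O(\log K)$ values.

**Lemma D.1.** *A given box of radius in $[L_0,L_2]$ is crowded for a given pixel with negligible probability. W.h.p., no box of radius in $[KL_0,L_2]$ is crowded for any pixel.*

*Proof.* Split the unrelated points of a box $Q$ of radius $r$ into $D$ classes modulo $s$. If $Q$ is $\tau$-crowded, some class contains at least
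$$u=\frac{|Q|K^{-0.1}}{\bar\tau D}\ge\Big(\frac r{L_0}\Big)^2\frac{K^{0.1}}D$$
good points. By (I) and (6), the number of good points in a class is binomial with mean at most $u/e^2$. It reaches $u$ with probability at most $e^{-u}$. For $r\ge KL_0$ we have $u\ge K^2$, which allows a union bound over all pixels and boxes. ∎

Let $W_x$ be the set of query pixels within $\sqrt K$ of $x$. Call $y$ *far* if its distance to $\psi(W_x)$ exceeds $L_1$. A family of random sets $H_x\subset\mathbb T$ is *local* if, for far $y$, the indicator of $y\in H_x$ is a function of $\mathbf A|_{W_x}$ and of the window of $\mathbf B$ of radius $L_1$ around $y$, with the same function for all far $y$. By (I), the conditional probability
$$\pi_x=\mathbb P(y\in H_x\mid\mathbf A|_{W_x})$$
is then the same for all far $y$.

**Lemma D.2.** *For a local family, the following holds with probability at least $1-1/n$. For every $x$, the density of $H_x$ in $\mathbb T$ and in every box of radius in $(L_2,n/4]$ is within $K^{-b}$ of $\pi_x$.*

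*Proof.* Let $Q$ be one of these sets. It has $O(KL_1^2)\le K^{-b}|Q|/2$ points that are not far. Given $\mathbf A|_{W_x}$, the indicators at the far points have a dependency graph of degree $O(L_1^2)$.

By [7, Theorem 2.1], a sum of $N$ indicators with a dependency graph of degree $\Delta$ deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/((\Delta+1)N))$. For $u=K^{-b}|Q|/2$ this is at most $2e^{-cK^2}$. Take a union bound over $x$ and $Q$. ∎

Let $\mathcal G$ be the event that no box of radius in $[KL_0,L_2]$ is crowded, and that the conclusion of Lemma D.2 holds for the sets of $\tau$-good positions and for the families introduced in §D.4. There are $O(\log K)$ families in all. So $\mathcal G$ holds w.h.p., and it depends only on the images.

### D.2. Accidents and lineages

A pixel is *barren* if, for some power of two $\tau\le T$, none of its samples in iterations $1,\dots,\tau$ is $\tau$-good. A short sample drawn in iteration $\tau$ is *lucky* if it is $\tau$-good although its box is not $\tau$-crowded. We call these two kinds of events *accidents*, and give them the weights $Ke^{-K^{0.1}/4}$ and $K^{-0.1}/\bar\tau$ respectively.

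**Lemma D.3.** *Given images in $\mathcal G$, any prescribed distinct accidents all occur with probability at most the product of their weights. The total weight of the possible accidents at one pixel is $\lesssim K^{-0.1}$.*

*Proof.* Reveal the samples one at a time. Given the past, a short sample is lucky with probability at most its weight.

For each prescribed barren pixel, fix one of the fewer than $K$ values of $\tau$. In $\tau$ iterations the pixel draws at least $\tau K/2$ long samples that are not global. Each is $\tau$-good with conditional probability at least $p_\tau-K^{-b}\ge p_\tau/2$. Their all failing contributes a factor at most $e^{-K^{0.1}/4}$.

Distinct accidents involve distinct samples, so these bounds multiply. The last claim follows from $\sum_{\tau\le T}1/\bar\tau=O(\log K)$. ∎

A *state* is a pair $(x,y)$ such that $\varphi^\tau_x=y$ for some $0\le\tau\le T$. It is *born* when $x$ first takes the match $y$. It is a *root* if $y$ is related to $x$ or was obtained as a long sample.

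If it is not a root, then $y$ is the center, or a short sample, of the update at which the state is born. That center equals $y'+x-x'$ for a state $(x',y')$ born earlier, with $|x-x'|\le1$. We call this state the parent, making a fixed choice in case of ambiguity. Following parents until a root is met gives the *lineage*
$$(x_0,y_0),\dots,(x_m,y_m)=(x,y),$$
in which only $(x_0,y_0)$ is a root.

Let $r_i\le L_2$ be the radius of the sample used in step $i$, with $r_i=0$ if $y_i$ is the center. Call step $i$ *free* if $x_i$ is barren or if that sample is lucky. A lineage has three properties:

- **(T1)** $|x_i-x_{i-1}|\le1$ and $|y_i-y_{i-1}|\le r_i+1$.
- **(T2)** No pixel occurs more than $V$ times among the $x_i$.
- **(T3)** If step $i$ is not free, then $y_i$ lies in a box of radius $r_i$ that is crowded for $x_i$.

To check (T3), suppose the state is born in iteration $\tau$. Then $y_i$ is unrelated to $x_i$ and scores at least as high as every sample drawn so far at $x_i$. Since $x_i$ is not barren, $y_i$ is $\tau$-good. If $r_i=0$, the box $\{y_i\}$ is crowded. Otherwise the box of the sample is crowded, because the sample is not lucky.

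A *trail* is any sequence of pairs, with radii $r_i\le L_2$ and a set of steps declared free, that satisfies (T1)–(T3). The existence of a trail depends only on the images.

### D.3. Lineages are short

**Lemma D.4 (Trails).** *There is an integer $w=D^{O(1)}$ such that, for all $k\ge1$ and all $(x_0,y_0)$, a trail from $(x_0,y_0)$ with $kw$ steps, at most $k$ of them free, exists with probability at most $K^{-k}$.*

*Proof.* We extract from the trail a list of independent unlikely events, and show that there are few possible lists.

*Step 1: choice of a scale.* Give a non-free step the class $j$ if $K^{j/8}\le r_i+1<K^{(j+1)/8}$. The classes range over $0,\dots,G$, where $G$ depends only on $a$. Put
$$\Gamma=24D^2V,\qquad w=\Gamma^{2G+4},\qquad N_j=k\,\Gamma^{2(G+1-j)}.$$
Since $k+\sum_jN_j<kw$, some class $j$ contains at least $N_j$ steps. Take the largest such $j$, and put $h=N_j/\Gamma\ge k\Gamma$. Call a step *big* if it is free or has class above $j$. The number of big steps is at most
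$$k+\sum_{j'>j}N_{j'}\le2N_j/\Gamma^2=2h/\Gamma.$$

*Step 2: removal of dependencies.* Take $N_j$ steps of class $j$. For each, fix a box $Q_i$ as in (T3) and a power of two $\tau_i$ for which it is $\tau_i$-crowded. Retain each step independently with probability $2/\Gamma$. Call a retained step $i$ *clean* if both of the following hold:

- $x_i+P$ is disjoint from the query patches of the other retained steps;
- at least half of the $\tau_i$-good points $y\in Q_i$ are such that $y+P$ avoids $\psi(x_{i'}+P)$ for every retained $i'$.

By (T2), the patch $x_i+P$ meets the query patches of at most $4DV$ steps. By (T2) and injectivity, a patch $y+P$ meets $\psi(x_{i'}+P)$ for at most $D^2V$ steps $i'$, and $i'=i$ is excluded when $y$ is good for $x_i$. By Markov's inequality, a retained step fails to be clean with probability at most
$$(2/\Gamma)(4DV+2D^2V)\le1/2.$$
The expected number of clean steps is at least $h$. So for some outcome there are clean steps $i_1<\dots<i_h$.

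Let $u$ be the least power of two with $u\ge K^{(j+1)/8}$. Let $\hat y_l$ be a point of the grid of mesh $u$ in $\mathbb T$ nearest to $y_{i_l}$. Record the list $(x_{i_l},\hat y_l,\tau_{i_l})_{l\le h}$, and put $F=\bigcup_l\psi(x_{i_l}+P)$. The query patches of the list are disjoint, and for each $l$:

> $(E_l)$ The box of center $\hat y_l$ and radius $3u$ contains at least $K^{j/4-0.1}/(2\tau_{i_l})$ positions that are $\tau_{i_l}$-good for $x_{i_l}$ and whose patches avoid $F$.

Indeed this box contains $Q_{i_l}$, which has at least $K^{j/4}$ points.

*Step 3: probability of one list.* Fix a list with disjoint query patches, and condition on $\mathbf B$ outside $F$. By (I), the events $(E_l)$ are independent. By (6) and Markov's inequality, each has probability
$$\lesssim\frac{K^{(j+1)/4}\,K^{-0.9}/\tau_{i_l}}{K^{j/4-0.1}/\tau_{i_l}}=K^{-0.55}.$$

*Step 4: number of lists.* Put $i_0=0$ and $d_l=i_l-i_{l-1}$. Then $\sum d_l\le kw\le hw$. So there are at most $(ew)^h$ sequences of gaps, and each satisfies $\prod d_l\le w^h$. There are at most $2^h$ ways to specify which gaps contain a big step.

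Given these data and the previous entry of the list, there are $O(d_l^2)$ choices for $x_{i_l}$ and $O(\log K)$ for $\tau_{i_l}$. There are $O(d_l^2)$ choices for $\hat y_l$ if the gap has no big step, and $O(d_l^2L_2^2)$ otherwise. The number of lists is therefore at most
$$(Cw^5\log K)^h\,L_2^{4h/\Gamma}=K^{o(h)},$$
since $L_2=K^{O(1)}$ and $\Gamma\to\infty$.

Summing over $j$, the probability is at most $(G+1)K^{-k\Gamma/2}\le K^{-k}$. ∎

**Corollary D.5.** *W.h.p., every lineage has at most $K^3$ steps.*

*Proof.* Take $k=K^2$, so that $kw\le K^3$. By Lemma D.4 and a union bound over the $n^4$ starting pairs, w.h.p. every trail with $kw$ steps has more than $k$ free steps. The first $kw$ steps of a longer lineage then visit at least $h=\lceil k/V\rceil$ distinct pixels with an accident.

List $h$ of these pixels in order of first visit. Counting gaps as in Step 4, there are at most $n^2K^{o(h)}$ such lists. On $\mathcal G$, Lemma D.3 bounds the probability of each by $K^{-(0.1-o(1))h}$. The total is $o(1)$, because $h\ge K^{2-o(1)}$ and $n=2^K$. ∎

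### D.4. The six sparse sets

Call a pair $(x,y)$ *hot* if either

- $y$ lies in a box of radius in $(L_0,KL_0)$ that is crowded for $x$; or
- $(x,y)$ starts a trail of $sw$ steps, with no free step and all radii at most $L_0$.

By Lemma D.1, and by Lemma D.4 with $k=s$, a given pair is hot with negligible probability.

Put $m_0=70sw=K^{o(1)}$. For each $x$ define four sets.

- $H_x$ is the set of $y$ such that some hot pair $(x',y')$ has $|x'-x|\le m_0$ and $|y'-y|\le2m_0KL_0$.
- $O_x$ is the set of $y$ within $2m_0L_0$ of an outlier for some $x'$ with $|x'-x|\le m_0$.
- $Y_x$ is the deterministic set of $y$ within $2m_0L_0$ of a position related to some $x'$ with $|x'-x|\le m_0$.
- $\mathcal U_x$ is the set of sums of at most 69 displacements (sample minus center) of short samples drawn by pixels within $m_0$ of $x$. It contains 0, and $|\mathcal U_x|\lesssim K^{69a}$.

For every $y$, $\mathbb P(y\in H_x)$ is negligible. The families $H_x$, $O_x$ and $O_x\cap\{\tau\text{-good for }x\}$ are local. Indeed, they involve only pixels within $\sqrt K$ of $x$ and within $L_1$ of $y$, and for far $y$ all the pairs involved are unrelated. These are the remaining families in the definition of $\mathcal G$.

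On $\mathcal G$, define the following sets of pixels. Off $\mathcal G$, let them be empty.

| Set | Pixels $x$ such that | Scale |
|---|---|---|
| $Z_1$ | within distance $m_0$ there is a barren pixel, or there are 70 lucky samples | $K^3$ |
| $Z_2$ | $x$ draws an unrelated long sample in $H_x-\mathcal U_x$ | $K^3$ |
| $Z_3$ | $H_x$ has a point within $70L_2$ of a position related to $x$ | $L_2$ |
| $Z_4$ | $x$ draws a lucky sample | $m_0$ |
| $Z_5$ | $\varphi_x^0\in O_x$, or in some iteration $\tau$, $x$ draws a $\tau$-good long sample in $O_x$ | $m_0$ |
| $Z_6$ | $x$ has an outlier in $Y_x$ | $s$ |

**Lemma D.6.** *Each $Z_i$ is sparse at the scale indicated.*

*Proof.* *Sets $Z_1$ and $Z_4$.* Distant cells involve distinct accidents, so Lemma D.3 applies. The total weight of the possible causes in one cell is $\lesssim K^6(K^{-0.1})^{70}=K^{-1}$ for $Z_1$, the barren pixels contributing a negligible amount. For $Z_4$ it is $\lesssim K^{-0.1}$.

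*Set $Z_3$.* The event $x\in Z_3$ has negligible probability. Apply Lemma A.2 to the set defined without the restriction to $\mathcal G$.

*Set $Z_6$.* We have $Dq|Y_x|\lesssim K^{0.2}Tq\le K^{-0.8}$. Apply Lemma C.1.

*Set $Z_2$.* Condition on images in $\mathcal G$ and on the displacements of all short samples. This fixes $H_x$ and $\mathcal U_x$. It does not change the law of a long sample given the past. By Lemma D.2, applied to translates of its box, a long sample at $x$ is unrelated and lies in $H_x-\mathcal U_x$ with conditional probability at most $2|\mathcal U_x|(\pi_x+K^{-b})$, where $\pi_x$ refers to the family $H_x$.

Choose one sample in each cell, multiply the conditional bounds, and sum over the choices. Given the images, several cells all meet $Z_2$ with probability at most the product, over these cells, of
$$K^{1+70a+o(1)}\sum_{x\in\text{cell}}(\pi_x+K^{-b}).$$
For non-touching cells these factors depend on disjoint parts of $\mathbf A$, so they are independent. Since $\mathbb E\pi_x$ is negligible, each has mean $\lesssim K^{7+70a-b}=K^{-1}$.

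*Set $Z_5$.* Let $y$ be far, and condition on $\mathbf A|_{W_x}$. A union bound gives $\mathbb P(y\in O_x)\lesssim L_0^2q$.

To bound the probability that $y$ is also $\tau$-good, split the possible outlier pairs $(x',y')$ in two groups. There are $K^{o(1)}$ pairs with $|y'-y|<s$, each of probability at most $q$. For the other pairs, the database patches at $y$ and $y'$ are disjoint, so the two scores are independent. Hence
$$\mathbb P(y\in O_x,\ y\text{ is }\tau\text{-good})\lesssim q+L_0^2p_\tau q.$$

By Lemma D.2, on $\mathcal G$ the conditional probabilities of the possible causes in one cell have deterministic bounds whose sum is
$$\lesssim L_0^2q+K\sum_{\tau\le T}\big(q+L_0^2p_\tau q+K^{-b}\big)\lesssim KTq+K^{0.3}Tq+K^{1+a-b}\lesssim K^{-\varepsilon/3}.$$
As before, these bounds multiply over distinct cells. ∎

**End of the proof of Proposition C.2.** Assume $\mathcal G$ and the conclusion of Corollary D.5. Let $(x,y)$ be a state such that $y$ is an outlier for $x$. Let $(x_i,y_i)_{0\le i\le m}$ be its lineage, so that $|x-x_0|\le m\le K^3$. Suppose that $x_0\notin Z_1\cup Z_2\cup Z_3$.

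The root $y_0$ is either related to $x_0$ or an unrelated long sample. In both cases $y_0+\mathcal U_{x_0}$ avoids $H_{x_0}$, by the definition of $Z_3$ or of $Z_2$.

Consider the first $\min(m,m_0)$ steps. Since $x_0\notin Z_1$, at most 69 of them are free, and all of those use lucky samples. By (T3) and $\mathcal G$, the other steps have radius below $KL_0$. So for $i\le\min(m,m_0)$, the position $y_i$ is within $2m_0KL_0$ of $y_0+\mathcal U_{x_0}$. Therefore $(x_i,y_i)$ is not hot.

It follows that the non-free steps in this range have radius at most $L_0$, and that no $sw$ consecutive steps in it are all non-free. If $m\ge m_0$, each of the first 70 blocks of $sw$ steps would contain a free step, which is impossible. Hence $m<m_0$.

If some step is free, then $x$ is within $m_0$ of $Z_4$. Otherwise $|y-y_0|\le2m_0L_0$, and there are two cases.

- If $y_0$ is related to $x_0$, then $y\in Y_x$, so $x\in Z_6$.
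- If not, then $y_0\in O_{x_0}$ is the initial value or a long sample accepted in some iteration $\tau$. In the second case it is $\tau$-good, because $x_0$ is not barren. So $x_0\in Z_5$.

Thus every pixel that holds an outlier by time $T$ lies within $K^3$ of $Z_1\cup Z_2\cup Z_3$, within $m_0$ of $Z_4\cup Z_5$, or in $Z_6$. Each of these distances is at most the scale of the corresponding set. By Lemma D.6, the six neighborhoods are sparse. ∎
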